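# On the law of the prediction error in large-dimensional kernel regression: a Pinsker bound for general losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Ding, Zhang and Lin found the exact minimax mean squared error $\mathcal D^\star$ of inner product kernel regression on $\mathbb S^d$, with sample size $n\sim\alpha d^\gamma$ and source condition $s$. We ask for the best possible *distribution* of the prediction error. For every $\gamma>s$ except the single value $2s+1$, we determine the exact minimax risk under general monotone losses. Away from the critical exponents $\gamma=p(s+1)+s$, $p\in\mathbb N$, it is the risk of a $\mathcal N(0,\mathcal D^\star)$ error. At those exponents it is a supremum over explicit Gaussian scale mixtures, and the $L^q$ constant has a phase transition in $q$. One polynomial-time estimator is optimal for all losses at once. We also find the exact risk of linear estimators under convex losses, and the exponents at which they fail to be minimax in $L^q$.

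## 1. Introduction

Consider the Gaussian sequence model with a mean vector in a Sobolev ellipsoid. Pinsker's theorem [1] makes two assertions about it: the minimax mean squared error has an explicit asymptotic constant, and a linear filter attains that constant. Nussbaum [2] carried both over to regression. Tsybakov [3] allowed the loss to be a function of the $L^2$ distance, and Korostelev [4] found the sup-norm constant for Hölder balls. We know of no exact constant for an ellipsoid under the $L^4$ loss, or for the probability that a prediction misses by a given margin.

Lu, Ding, Zhang and Lin [5] recently proved a Pinsker bound in large dimensions. For a ball in the interpolation space $[\mathcal H]^s$ of an inner product kernel on $\mathbb S^d$, with $n\sim\alpha d^\gamma$, the minimax mean squared error is asymptotic to an explicit quantity $\mathcal D^\star\sim\mathcal C^\star d^{-\zeta}$. They propose other losses, citing [3, 4], as a topic for further study.

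The number $\mathcal D^\star$ is the second moment of the prediction error $\hat f(x)-f_\star(x)$ at a fresh point $x$. We ask: *what is the best distribution that this error can be given?*

A central limit theorem for the noise does not answer this. On the plateaus, where $\zeta$ does not increase with $\gamma$, the error of the Pinsker filter is essentially the first harmonic component of $f_\star$ that cannot be learned. Its law depends on $f_\star$ and can be far from Gaussian.

We show that the data suffice to reshape this error, although they cannot reduce its mean square. For $\gamma>s$ outside a discrete set, and for every monotone loss $w$ of admissible growth,
$$\inf_{\hat f}\sup_{\mathcal P}\ \mathbb E\,w\!\left(\frac{|\hat f(x)-f_\star(x)|}{\sqrt{\mathcal D^\star}}\right)\longrightarrow \mathbb E\,w(|Z|),\qquad Z\sim\mathcal N(0,1).$$
Here $\mathcal P$ is the model class of [5], in which only the variance of the noise is bounded. Theorem 3.1 also gives the limit at all exceptional exponents but one.

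### 1.1 Related works

**Large-dimensional kernel regression.** The polynomial approximation barrier is due to [6]. Minimax rates and plateaus appear in [7], and recent extensions in [8, 9]. These works and [5] concern squared loss. Dong and Ma [10] bound the sample complexity of sup-norm recovery for random targets. In fixed dimension, linear estimators can lose in rate under $L^q$ losses [11]. In our problem the rates agree and the constants differ.

**Intervals with average coverage.** The loss $w(u)=\mathbf 1\{u>\lambda\}$ corresponds to the across-the-function coverage of Wahba [12]; see also [13]. Nychka [14] explained such intervals through approximate normality of bias plus noise at a random point. Armstrong, Kolesár and Plagborg-Møller [15] protect linear shrinkage against non-normal bias by widening the interval. In our model one can move its centre instead.

**Tools.** Lemma 4.2 is a form of the fourth moment theorem [16], proved by the method of [17]. Operator norms of tensor unfoldings were used to control Gaussian polynomials by Latała [18] and by De and Servedio [19], who also split off products to reach a nearly normal remainder. Our estimator combines this idea with energy decrement [20], spectral estimation from unfoldings [21, 22], and the matrix shrinkage of Efron and Morris [23]. The minimax theorems and the limit laws at the critical exponents are, to our knowledge, new.

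### 1.2 Notations

Limits are taken as $d\to\infty$. Constants $c,C>0$ may depend on the model parameters and the loss, but not on $d$ or on the member of $\mathcal P$. Put $D=d+1$ and $\Lambda=\log d$. Integrals and norms $\|\cdot\|_q$ on a sphere refer to the uniform probability measure. For tensors and matrices, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. The variables $Z,g_1,g_2,\dots$ are independent standard normals. An event has *overwhelming probability* if it fails with probability $O(d^{-M})$ for every $M$.

## 2. Problem setting

We observe $n$ independent copies $(x_i,y_i)$ of
$$y=f_\star(x)+\epsilon,\qquad x\text{ uniform on }\mathbb S^d,\qquad \mathbb E[\epsilon\mid x]=0,\quad \mathbb E[\epsilon^2\mid x]\le\sigma^2 .$$
The first three assumptions are those of [5].

**Assumption 1.** $n\sim\alpha d^\gamma$ with $\alpha,\gamma>0$.

### 2.1 The kernel and the function class

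**Assumption 2.** The kernel is $\Phi(\langle x,x'\rangle)$, where $\Phi(u)=\sum_ja_ju^j\in\mathcal C^\infty([-1,1])$ is fixed, all $a_j\ge0$, and $a_j>0$ for $j\le\lfloor\gamma\rfloor+3$.

Let $\mathcal Y_j$ be the space of spherical harmonics of degree $j$. It has dimension $N_j\sim d^j/j!$ and orthogonal projection $\mathrm P_j$. The kernel has eigenvalue $\mu_j$ on it, and $\mu_j\sim a_jj!\,d^{-j}$ for the leading degrees used below [5, Lemma 4.4].

**Assumption 3.** For fixed $s,R>0$, $f_\star$ lies in $\mathcal F=\{f:\sum_j\mu_j^{-s}\|\mathrm P_jf\|_2^2\le R\}$.

Let $\mathcal P$ be the set of all resulting laws of $(x,y)$. Put $p=\lfloor\gamma/(s+1)\rfloor$ and
$$k=\Big\lceil\frac{\gamma}{s+1}\Big\rceil,\qquad b=R\mu_k^s,\qquad \nu_j=\frac{\sigma^2N_j}{n},\qquad \mathcal D^\star=\nu_{k-1}+\frac{b\nu_k}{b+\nu_k}.$$
The ratio $b/\nu_{k-1}$ has order $d^\beta$, where $\beta=\gamma-ks-(k-1)\in(-s,1]$. There are four regimes.

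| Regime | Range of $\gamma$ | $k$ | $\mathcal D^\star\sim$ |
|---|---|---|---|
| $\beta<0$ | $p(s+1)<\gamma<p(s+1)+s$ | $p+1$ | $\nu_{k-1}$ |
| $\beta=0$ (critical) | $\gamma=p(s+1)+s$ | $p+1$ | $(1+\tau)\nu_{k-1}$ |
| $0<\beta<1$ (plateau) | $p(s+1)+s<\gamma<(p+1)(s+1)$ | $p+1$ | $b$ |
| $\beta=1$ | $\gamma=p(s+1)$ | $p$ | $b\nu_k/(b+\nu_k)$ |

In the critical regime,
$$\tau=\lim \frac{b}{\nu_{k-1}}=\frac{\alpha R\,p!\,(a_{p+1}(p+1)!)^s}{\sigma^2}.$$
The table shows that $\mathcal D^\star$ is asymptotic to the bound $\mathcal C^\star d^{-\zeta}$ of [5, Theorem 3.1]. For $\gamma>s$ it also gives
$$b=O(\mathcal D^\star),\qquad \mathcal D^\star=o(\mu_{k-1}^s),\qquad n\mathcal D^\star\ge d^{c}.\tag{1}$$

### 2.2 The loss

**Assumption 4.** The function $w:[0,\infty)\to[0,\infty)$ is nondecreasing, and $w(u)\le C(1+u^q)$ for some $q\ge2$. Either $s>1-2/q$, or $\Phi$ is entire.

The last condition only serves to control very high degrees. It is automatic for losses of at most quadratic growth, for $s\ge1$, and for the Gaussian kernel.

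With $x$ a uniform test point independent of the data, define
$$\mathcal R_d(w)=\inf_{\hat f}\sup_{\mathcal P}\ \mathbb E\,w\!\left(|\hat f(x)-f_\star(x)|/\sqrt{\mathcal D^\star}\right).$$

## 3. Main Results

Let $\mathcal S_\tau$ be the set of finite sequences $t=(t_1,\dots,t_r)$ with $t_j\ge0$ and $\sum_jt_j\le\tau$. Define
$$V_t=\frac1{1+\tau}\Big(1+\tau-\sum_jt_j+\sum_j\frac{t_j}{1+t_j}\,g_j^2\Big).$$
The empty sequence gives $V_t=1$. In general $V_t\ge1/(1+\tau)$, and each moment of $V_t$ is bounded on $\mathcal S_\tau$ by Minkowski's inequality.

**Theorem 3.1.** *Suppose Assumptions 1–4 hold, $\gamma>s$ and $\gamma\ne2s+1$.*

*(i) If $\gamma\neq p(s+1)+s$, then*
$$\mathcal R_d(w)\to\mathbb E\,w(|Z|).$$

*(ii) If $\gamma=p(s+1)+s$, then*
$$\mathcal R_d(w)\to\sup_{t\in\mathcal S_\tau}\mathbb E\,w\big(\sqrt{V_t}\,|Z|\big).$$

*The limits are attained by one estimator that does not depend on $w$ and is computable in time polynomial in $d$. They are unchanged if the noise is restricted to $\mathcal N(0,\sigma^2)$.*

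Section 4 collects the facts about spherical harmonics that we need. Section 5 constructs the estimator, whose analysis is completed in Appendix B. Appendix C proves the lower bound. We first describe three consequences.

**The Pinsker constant in $L^q$.** In case (i), for any $q>0$ such that $u^q$ satisfies Assumption 4,
$$\inf_{\hat f}\sup_{\mathcal P}\mathbb E\|\hat f-f_\star\|_q^q\sim\frac{2^{q/2}\,\Gamma(\frac{q+1}2)}{\sqrt\pi}\,\big(\mathcal C^\star d^{-\zeta}\big)^{q/2}.$$
The case $q=2$ is the bound of [5]. The noise need not have a $q$-th moment.

**Shortest intervals.** Consider intervals of fixed length that contain $f_\star(x)$ with probability at least $\mathbb P(|Z|\le\lambda)$, uniformly over $\mathcal P$. In case (i), the smallest possible half-length is asymptotic to $\lambda\sqrt{\mathcal D^\star}$. So the normal quantile is correct even on the plateaus, where the error is almost entirely bias.

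**A phase transition at the critical exponents.** In case (ii), low moments still have their Gaussian values, but high moments do not, and the optimal tail is exponential.

**Proposition 3.2.** *For each $\tau>0$ there is a number $q_c$ with $\max\{4,1+\tau\}\le q_c\le4+2\tau$ such that $\sup_t\mathbb EV_t^{q/2}$ equals $1$ for $0<q\le q_c$ and exceeds $1$ for $q>q_c$. Moreover,*
$$\log\sup_{t\in\mathcal S_\tau}\mathbb P\big(\sqrt{V_t}\,|Z|>\lambda\big)\sim-\frac{1+\tau}{\sqrt\tau}\,\lambda\qquad(\lambda\to\infty).$$

## 4. Calculation of the law of a spherical harmonic

The results of this section are proved in Appendix A. Fix $q<q_1<q_2$ such that the last condition of Assumption 4 still holds with $q_2$ in place of $q$.

**Lemma 4.1.** *(i) On polynomials of bounded degree, all norms $\|\cdot\|_{q'}$ with $1\le q'<\infty$ are equivalent, with constants independent of $d$.*

*(ii) For fixed $j\ge0$, $\sup_{f\in\mathcal F}\|\mathrm P_{\ge j}f\|_{q_2}^2\le Cd^{-js}$.*

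Let $\mathbb T_j\subset(\mathbb R^D)^{\otimes j}$ be the symmetric traceless tensors, and let $\Pi$ be the orthogonal projection onto them. For a suitable $c_j>0$, the map $A\mapsto h_A(x)=c_j\langle A,x^{\otimes j}\rangle$ is an isometry of $\mathbb T_j$ onto $\mathcal Y_j$.

For a tensor $A$ of order $j$, let $A_{(i)}$ be its unfolding as a $D^i\times D^{j-i}$ matrix. Put
$$\|A\|_\times=\max_{1\le i<j}\|A_{(i)}\|,$$
with $\|A\|_\times=0$ if $j\le1$. This measures the largest correlation of $A$ with a product of two tensors of lower order.

**Lemma 4.2.** *Let $A\in\mathbb T_k$ and $A'\in\mathbb T_{k-1}$, with $A'=0$ if $k=1$. Put $v=|A|^2+|A'|^2$. For all real $\theta$,*
$$\Big|\mathbb Ee^{\mathrm i\theta(h_A+h_{A'})(x)}-e^{-\theta^2v/2}\Big|\le C\theta^2\sqrt v\,\big(\|A\|_\times+\|A'\|_\times\big)+C|\theta|\sqrt{v/d}.$$

**Remark 4.3.** A non-Gaussian harmonic of degree $k$ therefore correlates with a product. A product has only $O(d^{k-1})$ parameters, so it can be learned at a cost of about $\nu_{k-1}$. The plateau begins exactly where this cost becomes negligible against $b$. At a critical exponent the two are comparable for products with a linear factor. Such products can be learned only in part, which produces the terms $\frac{t_j}{1+t_j}g_j^2$.

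To describe these products, let $u_1,\dots,u_r$ be orthonormal with span $U$. We assume $0\le r\le\Lambda^2$, and $k\ge2$ if $r\ge1$. Let $P_\perp$ be the projection onto $U^\perp$, and put $z=P_\perp x/|P_\perp x|$.

Let $\psi_0$ and $\psi_j$ be the positive multiples of $|P_\perp x|^k$ and $\langle u_j,x\rangle|P_\perp x|^{k-1}$ that have unit $L^2$ norm. Define
$$\mathcal W_0=\{\psi_0(x)h(z):h\in\mathcal Y_k(U^\perp)\},\qquad \mathcal W_j=\{\psi_j(x)h(z):h\in\mathcal Y_{k-1}(U^\perp)\}\quad(1\le j\le r).$$
If $r=0$, then $\mathcal W_0=\mathcal Y_k$.

We realize $x$ as $G/|G|$ with $G\sim\mathcal N(0,I_D)$, and take $g_j=\langle u_j,G\rangle$. Then $z$ is uniform and independent of $\mathcal G=\sigma(g_1,\dots,g_r,|P_\perp G|)$, and each $\psi_j(x)$ is $\mathcal G$-measurable.

**Lemma 4.4.** *(i) The $\mathcal W_j$ are mutually orthogonal subspaces of $\mathcal Y_k$. We have $\dim\mathcal W_0\sim N_k$ and $\dim\mathcal W_j\sim N_{k-1}$ for $j\ge1$, and their sum has codimension $o(N_{k-1})$. The squares of an orthonormal basis of $\mathcal W_j$ sum to $\psi_j^2\dim\mathcal W_j$.*

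*(ii) The variables $\psi_0(x)-1$ and $\psi_j(x)-g_j$ are $O(d^{-1/2})$ in $L^2$.*

*(iii) For $B\in\mathbb T_k$, let $B[u_j]$ be its contraction with $u_j$, and put*
$$B_0=P_\perp^{\otimes k}B,\qquad B_j=\sqrt k\,P_\perp^{\otimes(k-1)}B[u_j].$$
*With $\Pi$ and $h$ taken on $U^\perp$, the projection of $h_B$ onto $\mathcal W_j$ is $\psi_j(x)h_{\Pi B_j}(z)$. Moreover,*
$$\sum_{j=0}^r|B_j|^2\le|B|^2,\qquad |B_j-\Pi B_j|\le Cr|B|/\sqrt d.$$

## 5. The matching upper bound

Put $\delta=\sqrt{\mathcal D^\star/\Lambda}$ and $T=1/\delta$, and let $\bar y_i$ be $y_i$ clipped to $[-T,T]$. Set aside five pilot batches of $m=\lfloor n/\Lambda\rfloor$ observations each. The remaining $n'\sim n$ observations form the main sample. From batch $l$ compute
$$\tilde A^l=\frac1m\sum_i\bar y_i\Psi(x_i),\qquad \Psi(x)=c_k\Pi x^{\otimes k}.$$

**Step 1: remove the products that are cheap to learn.** Let
$$\mathcal J=\{1,\dots,k-1\}\ \text{ if }\beta>0,\qquad \mathcal J=\{2,\dots,k-2\}\ \text{ if }\beta=0,\qquad \mathcal J=\emptyset\ \text{ if }\beta<0.$$
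Start from $\hat A=0$. While $\|(\tilde A^1-\hat A)_{(j)}\|>2\delta$ for some $j\in\mathcal J$, take a top singular pair $(\mathsf a,\mathsf b)$ of that matrix and add $\delta\,\Pi(\mathsf a\otimes\mathsf b)$ to $\hat A$. Stop after at most $\Lambda^2$ updates. Let $\hat f_0$ be $h_{\hat A}$ plus the mean of the $\bar y_i$ in batch 1.

**Step 2: find the linear factors.** If $\beta\ne0$, put $r=0$ and go to Step 3. If $\beta=0$, our hypotheses give $k\ge3$. Put $\tilde B^l=\tilde A^l-\hat A$. For a projection $Q$, let $\hat S_Q^{\,l}$ be the symmetric part of
$$k\,\nu_{k-1}^{-1}\,\tilde B^l_{(1)}\,Q\,(\tilde B^{l+1}_{(1)})^\top .$$
Let $U$ be spanned by the eigenvectors of $\hat S_I^{\,2}$ with eigenvalue above $1/\Lambda$. If there are more than $\Lambda^2$ of them, take $U=\{0\}$.

Next take $Q=P_\perp^{\otimes(k-1)}$ and diagonalize the compression of $\hat S_Q^{\,4}$ to $U$. Let $u_1,\dots,u_r$ be its eigenvectors, and let $t_1,\dots,t_r$ be the positive parts of its eigenvalues.

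**Step 3: filter the residuals.** Put $\ell_0=b/(b+\nu_k)$ and $\ell_j=t_j/(1+t_j)$ for $j\geq1$. Let the operator $L$ equal $\ell_j$ on $\mathcal W_j$, equal $1$ on the orthogonal complement of these spaces among polynomials of degree at most $k$, and vanish on higher degrees. With $K$ the integral kernel of $L$, define
$$\hat f(x)=\hat f_0(x)+\frac1{n'}\sum_{i\in\text{main}}\big(\bar y_i-\hat f_0(x_i)\big)K(x_i,x).$$
The construction uses only linear algebra in dimension polynomial in $d$. The following result is proved in Appendix B.

**Theorem 5.1.** *Under the conditions of Theorem 3.1, put $\mathcal E=(\hat f(x)-f_\star(x))/\sqrt{\mathcal D^\star}$. There is an event $\Omega$ of overwhelming probability, determined by the pilot batches, on which the following hold conditionally on those batches. They are uniform over $\mathcal P$ and $\Omega$.*

*(a) $\mathbb E|\mathcal E|^{q_1}\le C$.*

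*(b) There are a sequence $t$ and a random variable $V$ with $0\le V\le V_t$ such that, for each fixed $\theta$,*
$$\mathbb Ee^{\mathrm i\theta\mathcal E}=\mathbb Ee^{-\theta^2V/2}+o(1).$$
*Here $t\in\mathcal S_\tau$ if $\beta=0$, and $t$ is empty otherwise.*

*Proof of the upper bound in Theorem 3.1.* We always have $\|\hat f\|_\infty\le d^C$ and $\|f_\star\|_{q}\le C$. So $\Omega^c$ contributes $o(1)$ to the risk.

Take any sequence of laws in $\mathcal P$ and pilot outcomes in $\Omega$. Every subsequence has a further subsequence along which $(V,V_t)$ converges in law, say to $(V_\infty,V'_\infty)$ with $V_\infty\le V'_\infty$. By (b), $\mathcal E$ then converges in law to $\sqrt{V_\infty}Z$.

Let $w_+\ge w$ be the right-continuous version of $w$, which is upper semicontinuous. Part (a) gives uniform integrability, so along this subsequence
$$\limsup\mathbb E\,w(|\mathcal E|)\le\mathbb E\,w_+\big(\sqrt{V'_\infty}\,|Z|\big)=\lim\mathbb E\,w\big(\sqrt{V_t}\,|Z|\big).$$
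The equality holds because $\sqrt{V'_\infty}|Z|$ has no atoms and the $V_t$ have bounded moments. The right side is at most the limit claimed in Theorem 3.1. ∎

## 6. Comparison with linear estimators

An estimator is *linear* if $\hat f=\sum_iy_i\varphi_i$, where the functions $\varphi_i$ may depend arbitrarily on the design. This covers the filter of [5], and kernel ridge regression and gradient flow with any kernel and tuning that do not depend on the responses. Let $\mathcal R_d^{\rm lin}(w)$ be the minimax risk over linear estimators when the noise is $\mathcal N(0,\sigma^2)$.

Let $\mathcal C_k$ be the set of unit-variance elements of the $k$-th Wiener chaos in finitely many of the $g_j$.

**Theorem 6.1.** *Suppose Assumptions 1–4 hold, $\gamma>s$, and $w$ is convex and nonconstant. Then*
$$\mathcal R^{\rm lin}_d(w)=\min_{0\le\ell\le1}\ \sup_{F\in\mathcal C_k}\mathbb E\,w\!\left(\frac{\big|(1-\ell)\sqrt b\,F+\sqrt{\nu_{k-1}+\ell^2\nu_k}\,Z\big|}{\sqrt{\mathcal D^\star}}\right)+o(1).$$

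**Corollary 6.2.** *Under the conditions of Theorem 3.1, let $w(u)=u^q$ with $q>2$. Then $\mathcal R_d^{\rm lin}(w)\sim\mathcal R_d(w)$ if and only if $\gamma\le s+1$ or $p(s+1)<\gamma<p(s+1)+s$. On a plateau,*
$$\mathcal R_d^{\rm lin}(w)\to\sup_{F\in\mathcal C_k}\mathbb E|F|^q\ \ge\ (\mathbb E|Z|^q)^k .$$
*For even integers $q$, the supremum is attained at the normalized Hermite polynomial $H_k(g_1)/\sqrt{k!}$.*

For $q=4$ the minimax constant is always $3$, whereas the best linear constants on the first four plateaus are $3$, $15$, $93$ and $639$. The proofs are in Appendix D.

## 7. Discussion

Of Pinsker's two assertions, the exact constant extends to general losses in large dimensions. The optimality of linear filters does not, even on the ball of the reproducing kernel Hilbert space itself ($s=1$). The plateaus also have a use that squared loss does not reveal: their surplus observations make the prediction error Gaussian.

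Theorem 3.1 leaves out two cases.

- For $\gamma\le s$, the estimation of the single number $\mathbb Ey$ contributes at leading order. Our clipping argument needs $n\mathcal D^\star\to\infty$ and does not apply.
- For $\gamma=2s+1$, Appendix C shows that the expression in (ii) is still a lower bound, but we have not determined the limit. Here $k=2$, and Step 2 would have to find spikes in a square matrix at the scale of the Baik–Ben Arous–Péché transition [24]. We expect undetectable spikes to change the answer.

Like the filter of [5], our estimator uses the model parameters. Adaptation and the exact value of $q_c$ remain open.

## Appendix A. Proof of results in Section 4 and of Proposition 3.2

For a symmetric tensor $A$ of order $j$, let $F_A$ be the projection of $\langle A,G^{\otimes j}\rangle/\sqrt{j!}$ onto the $j$-th Wiener chaos. Then $\mathbb EF_A^2=|A|^2$. A homogeneous harmonic polynomial already lies in that chaos, since it is an eigenfunction of the Ornstein–Uhlenbeck operator. Hence, for $A\in\mathbb T_j$,
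$$F_A=\varrho_j\,h_A(x),\qquad \varrho_j=|G|^j/(\mathbb E|G|^{2j})^{1/2}.\tag{2}$$
The factor $\varrho_j$ is independent of $x$. For fixed $j$, it equals $1+O(d^{-1/2})$ in every $L^{q'}$ with $q'<\infty$.

### A.1 Proof of Lemma 4.1

Let $h\in\mathcal Y_i$ and $q'\ge2$. Gaussian hypercontractivity applied to (2), and the bound $\|h\|_\infty^2\le N_i\|h\|_2^2$, give
$$\|h\|_{q'}^2\le\min\{(q'-1)^i,\ N_i^{1-2/q'}\}\,\|h\|_2^2 .$$
This proves (i) for $q'\ge2$, and Hölder's inequality extends it to $q'\geq1$.

The kernel $\langle x,x'\rangle^l$ is positive semidefinite, has trace one, and has no component of degree above $l$. Therefore $\mu_iN_i\le\bar a_i:=\sum_{l\ge i}a_l$. By the triangle and Cauchy–Schwarz inequalities,
$$\|\mathrm P_{\ge j}f\|_{q_2}^2\le R\sum_{i\ge j}\bar a_i^{\,s}N_i^{-s}\min\{(q_2-1)^i,\ N_i^{1-2/q_2}\}.$$
The numbers $N_i$ increase with $i$. If $\Phi$ is entire, then $\sum_i\bar a_i^{\,s}(q_2-1)^i<\infty$, and (ii) follows.

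Otherwise fix $J\ge j$ with $J(s-1+2/q_2)\ge js$. Use the first entry of the minimum for $i<J$ and the second for $i\ge J$. Smoothness of $\Phi$ at $1$ gives $\sum_la_ll^M<\infty$ for all $M$. Hence $\sum_i\bar a_i^{\,s}<\infty$, and (ii) follows again. ∎

### A.2 Proof of Lemma 4.2

By (2), replacing $h_A+h_{A'}$ with $F=F_A+F_{A'}$ costs at most $C|\theta|\sqrt{v/d}$. Put
$$\Gamma=\Big\langle\nabla F,\ \frac{\nabla F_A}k+\frac{\nabla F_{A'}}{k-1}\Big\rangle,$$
omitting the last term if $k=1$. Gaussian integration by parts gives $\mathbb E[F\phi(F)]=\mathbb E[\Gamma\phi'(F)]$. In particular $\mathbb E\Gamma=v$.

So $\chi(\theta)=\mathbb Ee^{\mathrm i\theta F}$ satisfies $|\chi'+\theta v\chi|\le|\theta|\,\mathbb E|\Gamma-v|$. Integrating,
$$|\chi(\theta)-e^{-\theta^2v/2}|\le\tfrac12\theta^2\,\mathbb E|\Gamma-v|.$$

By the product formula [17, Theorem 2.7.10], $\Gamma-v$ is a linear combination of chaoses, with coefficients depending only on $k$. Their tensors are the symmetrizations of the contractions
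$$A_{(i)}^\top A_{(i)},\quad A_{(i)}^\top A'_{(i)}\quad(1\le i\le k-1),\qquad A'^{\top}_{(i)}A'_{(i)}\quad(1\le i\le k-2).$$
Each has Euclidean norm at most $(\|A\|_\times+\|A'\|_\times)\sqrt v$. ∎

### A.3 Proof of Lemma 4.4

(i) Elements of $\mathcal W_j$ are restrictions of homogeneous harmonic polynomials of degree $k$. Reflections in the $u_j$ give orthogonality. The addition formula on $U^\perp$ gives the sum of squares.

The number $N_j$ is a polynomial in $D$ with leading term $D^j/j!$. So $N_k-\dim\mathcal W_0$ and $\sum_{j\ge1}\dim\mathcal W_j$ both equal $rD^{k-1}/(k-1)!+O(r^2D^{k-2})$. This gives the claims on dimensions.

(ii) In every $L^{q'}$ we have $\sqrt D/|G|=1+O(d^{-1/2})$ and $|P_\perp x|^2=1+O(r/d)$. Hence $|P_\perp x|^k$ and $\sqrt D\langle u_j,x\rangle|P_\perp x|^{k-1}$ are within $O(d^{-1/2})$ of $1$ and $g_j$ in $L^2$. Normalization preserves this.

(iii) For $j\ge1$, the map $E\mapsto\sqrt k\,\mathrm{Sym}(u_j\otimes E)$ is an isometry from $\mathbb T_{k-1}(U^\perp)$ into $\mathbb T_k$. The harmonic of the image of $E$ is $\psi_jh_E(z)$, and the adjoint map sends $B$ to $\Pi B_j$. This identifies the projection. The case $j=0$ is the same, with the inclusion map.

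In a basis adapted to $U$, the sum $\sum_j|B_j|^2$ collects the squared entries of $B$ with at most one index in $U$. So it is at most $|B|^2$.

Since $B$ is traceless, its trace over $U^\perp$ is minus its trace over $U$. Thus $|\operatorname{tr}B_j|\le Cr|B|$. It remains to show that a symmetric tensor $E$ of order $i\ge2$ in dimension $D'$ satisfies $|E-\Pi E|\le C|\operatorname{tr}E|/\sqrt{D'}$.

Give the polynomial $P=\langle E,x^{\otimes i}\rangle$ the Fischer norm $\|P\|_*^2=i!\,|E|^2$. Multiplication by $|x|^2$ is then adjoint to the Laplacian $\nabla^2$, so $E-\Pi E$ corresponds to a polynomial $|x|^2P'$. The identity $\nabla^2(|x|^2P')=|x|^2\nabla^2P'+(2D'+4i-8)P'$ gives
$$2D'\|P'\|_*^2\le\big\||x|^2P'\big\|_*^2=\langle\nabla^2P,P'\rangle_* .$$
Hence $\||x|^2P'\|_*\le\|\nabla^2P\|_*/\sqrt{2D'}$, as required. ∎

### A.4 Proof of Proposition 3.2

Each norm $\|V_t\|_{q/2}$ is continuous and nondecreasing in $q$, and the empty sequence gives $1$. So the set of $q$ with $\sup_t\mathbb EV_t^{q/2}=1$ is a closed initial interval of $(0,\infty)$. We bound its endpoint $q_c$. Write $\ell_j=t_j/(1+t_j)$ and $X=(1+\tau)V_t\ge1$.

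Put $a=\sum_jt_j\ell_j$. Then $\mathbb EX=1+\tau-a$, and
$$\operatorname{Var}X=2\sum_j\ell_j^2\le2a\le a(1+\tau+\mathbb EX)=(1+\tau)^2-(\mathbb EX)^2 .$$
Thus $\mathbb EV_t^2\le1$, and $q_c\ge4$.

From $u\le e^{u-1}$ we get
$$\mathbb EV_t^{(1+\tau)/2}\le\mathbb Ee^{(X-1-\tau)/2}=\prod_j\big((1+t_j)e^{-t_j}\big)^{1/2}\le1,$$
so $q_c\ge1+\tau$.

For a single small $t_1$, Taylor expansion gives
$$\mathbb EV_t^{q/2}=1+\frac{q\,t_1^2}{2(1+\tau)}\Big(\frac{q/2-1}{1+\tau}-1\Big)+O(t_1^3),$$
so $q_c\le4+2\tau$.

For the tail, $t=(\tau)$ gives $\sqrt{V_t}\ge\sqrt\tau|g_1|/(1+\tau)$. Also $\mathbb P(|g_1Z|>u)\ge\mathbb P(|Z|>\sqrt u)^2=e^{-u(1+o(1))}$. This is the lower estimate. Conversely,
$$\mathbb Ee^{\theta\sqrt XZ}\le e^{\theta^2(1+\tau)/2}\prod_j(1-\theta^2\ell_j)^{-1/2}.$$
Since $\ell_j\le\tau/(1+\tau)$ and $\sum_j\ell_j\le\tau$, this is bounded on $\mathcal S_\tau$ whenever $\theta^2<(1+\tau)/\tau$. Markov's inequality gives the upper estimate. ∎

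## Appendix B. Proof of Theorem 5.1

We write $o_1(a)$ for a random variable whose expected absolute value is $o(a)$.

### B.1 Clipping

Let $\bar f(x)=\mathbb E[\bar y\mid x]$ and $\omega(x)=\operatorname{Var}(\bar y\mid x)$. Clipping is 1-Lipschitz, so $\omega\le\sigma^2$. Since $(|a|-T)_+\le a^2/T$,
$$|\bar f-f_\star|\le|\mathrm P_{>k}f_\star|+\big((\mathrm P_{\le k}f_\star)^2+\sigma^2\big)/T.$$
Define $A\in\mathbb T_k$ by $h_A=\mathrm P_k\bar f$, so that $\mathbb E\tilde A^l=A$. Lemma 4.1 and (1) give
$$\|\bar f-f_\star\|_{q_2}+\|\mathrm P_{>k}\bar f\|_{q_2}=o(\sqrt{\mathcal D^\star}),\qquad |A|^2\le b+o(\mathcal D^\star).\tag{3}$$
From (1) and $\mathcal D^\star\ge\nu_{k-1}$ we also have
$$T^2=o(n),\qquad T^2N_k\le Cnd\Lambda.\tag{4}$$

### B.2 The pilot steps

**Lemma B.1.** *Let $1\le j<k$, let $Q$ be a fixed orthogonal projection on $(\mathbb R^D)^{\otimes(k-j)}$, and put $\kappa=\max\{D^j,\operatorname{rank}Q\}$. With overwhelming probability, uniformly in $Q$,*
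$$\|(\tilde A^l-A)_{(j)}Q\|\le\Lambda^4\sqrt{\kappa/n}.$$

*Proof.* For any tensor $E$ we have $\langle\Psi(x),E\rangle=h_{\Pi E}(x)$. Also $\mathbb E[\bar y^2\mid x]\le\sigma^2+f_\star^2$. Hölder's inequality and Lemma 4.1 therefore give $\mathbb E[\bar y^2\langle\Psi(x),E\rangle^2]\le C|E|^2$.

Put $M=\bar y\,\Psi(x)_{(j)}Q$. Apply the last bound to $E=\mathsf a\otimes\mathsf b$ and sum over an orthonormal basis in one factor. This gives $\|\mathbb EMM^\top\|+\|\mathbb EM^\top M\|\le C\kappa$. Moreover $\|M\|\le T\sqrt{N_k}$.

By the matrix Bernstein inequality [25, Theorem 1.6], the mean of $m$ copies of $M$ deviates from $\mathbb EM$ by more than $u$ with probability at most
$$2D^k\exp\Big(-c\min\Big\{\frac{mu^2}{\kappa},\ \frac{mu}{T\sqrt{N_k}}\Big\}\Big).$$
For $u=\Lambda^4\sqrt{\kappa/n}$, the minimum is at least $c\Lambda^{5/2}$, by (4) and $\kappa\ge d$. ∎

Let $\Omega$ be the intersection of the boundedly many events of overwhelming probability used in the rest of this subsection.

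**Step 1.** For $j\in\mathcal J$, the quantity $D^{\max\{j,k-j\}}/n$ is smaller than $\mathcal D^\star$ by a power of $d$. So Lemma B.1 gives $\|(\tilde A^1-A)_{(j)}\|\le\delta$.

At each update we then have $\langle A-\hat A,\Pi(\mathsf a\otimes\mathsf b)\rangle>\delta$, and $|A-\hat A|^2$ decreases by at least $\delta^2$. By (3), the loop ends by itself after $O(\Lambda)$ updates. The residual $B=A-\hat A$ satisfies
$$|B|^2\le b+o(\mathcal D^\star),\qquad \|B_{(j)}\|\le3\delta\quad(j\in\mathcal J).\tag{5}$$
By the scalar Bernstein inequality, the batch mean is within $1/\Lambda$ of $\mathbb E\bar y$. With Lemma 4.1 and (3), it follows that $\Delta=\bar f-\hat f_0$ satisfies
$$\|\Delta\|_{q_2}=o(1),\qquad \mathrm P_k\Delta=h_B,\qquad \mathrm P_{>k}\Delta=\mathrm P_{>k}\bar f.\tag{6}$$

**Step 2.** Let $\beta=0$, and write $\nu=\nu_{k-1}$ and $S_Q=k\nu^{-1}B_{(1)}QB_{(1)}^\top$. Suppressing the subscript $(1)$,
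$$\tilde B^lQ(\tilde B^{l+1})^\top-BQB^\top=(\tilde A^l-A)Q(\tilde B^{l+1})^\top+BQ(\tilde A^{l+1}-A)^\top .$$
Lemma B.1 gives $\|\tilde B^{l+1}_{(1)}\|\le C\Lambda^4\sqrt\nu$.

The range of $Q(\tilde B^{l+1})^\top$ has dimension at most $D$ and is independent of batch $l$. The same is true of the range of $QB^\top$ and batch $l+1$. Apply Lemma B.1 conditionally, with the projections onto these ranges. Since $k\ge3$, both matrices used in Step 2 satisfy
$$\|\hat S^{\,l}_Q-S_Q\|\le C\Lambda^8\sqrt{D/(n\nu)}\le C\Lambda^8d^{1-k/2}\le d^{-1/3}.$$

Now $\operatorname{tr}S_I=k|B|^2/\nu=O(1)$, so Weyl's inequality gives $r=O(\Lambda)$. By the choice of $U$, $\|P_\perp S_IP_\perp\|\le2/\Lambda$. Together with (5), this yields
$$\|P_\perp^{\otimes i}B_{(i)}\|\le C\delta\qquad(1\le i\le k-2).\tag{7}$$
For $Q=P_\perp^{\otimes(k-1)}$, the compression of $S_Q$ to $U$ is the Gram matrix of $B_1,\dots,B_r$ divided by $\nu$. Hence
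$$\big\|\big(\langle B_i,B_j\rangle/\nu\big)_{i,j\ge1}-\operatorname{diag}(t)\big\|\le2d^{-1/3}.\tag{8}$$
By (5) and Lemma 4.4(iii), it follows that $\sum_jt_j\le\tau+o(1)$.

From now on we condition on pilot data in $\Omega$. Put
$$\xi(x)=\frac1{n'}\sum_{i\in\text{main}}\Big[\big(\bar y_i-\hat f_0(x_i)\big)K(x_i,x)-L\Delta(x)\Big].$$
Given $x$, the summands are independent and centred. By (6),
$$\hat f-f_\star=\xi-(I-L)h_B+\big(\bar f-f_\star-\mathrm P_{>k}\bar f\big).\tag{9}$$
The last bracket is $o(\sqrt{\mathcal D^\star})$ in $L^{q_2}$ by (3). We treat the other two terms separately.

### B.3 The bias term

By Lemma 4.1(i) and (5), $\|(I-L)h_B\|_{q_1}=O(\sqrt{\mathcal D^\star})$. Put $B_g=\sum_{j\ge1}(1-\ell_j)g_jB_j$. Lemma 4.4 gives
$$(I-L)h_B(x)=(1-\ell_0)h_{\Pi B_0}(z)+h_{\Pi B_g}(z)+o_1(\sqrt{\mathcal D^\star}).$$
We claim that
$$\|\Pi B_0\|_\times+\|\Pi B_g\|_\times=o_1(\sqrt{\mathcal D^\star}).\tag{10}$$

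If $\beta\neq0$, then $B_0=B$ and $B_g=0$. The claim follows from (5), using $\|B\|_\times\le|B|$ when $\beta<0$.

Let $\beta=0$. By Lemma 4.4(iii) we may drop $\Pi$. The unfoldings $i$ and $k-i$ of a symmetric tensor have the same norm, so (7) gives $\|B_0\|_\times\le C\delta$.

For $B_g$, fix $1\le i\le k-2$. Put $M_j=(1-\ell_j)(B_j)_{(i)}$ and $M=\sum_jg_jM_j$. Applying (7) at $i$ and at $k-1-i$ gives
$$\Big\|\sum_jM_jM_j^\top\Big\|+\Big\|\sum_jM_j^\top M_j\Big\|\le C\delta^2 .$$
Wick's formula and the inequality $\operatorname{tr}(X^2)\le|X|^2$ now yield
$$\mathbb E\|M\|^4\le\mathbb E\operatorname{tr}(MM^\top)^2\le\Big|\sum_jM_jM_j^\top\Big|^2+2\Big|\sum_jM_j^\top M_j\Big|^2\le C\delta^2|B|^2 .$$
The right side is $o((\mathcal D^\star)^2)$, which proves (10).

Put $v=(1-\ell_0)^2|\Pi B_0|^2+|\Pi B_g|^2$, so that $\mathbb Ev=O(\mathcal D^\star)$. Apply Lemma 4.2 on $U^\perp$, conditionally on $\mathcal G$. We obtain
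$$\mathbb E\Big[e^{-\mathrm i\theta(I-L)h_B(x)/\sqrt{\mathcal D^\star}}\,\Big|\,\mathcal G\Big]=e^{-\theta^2v/(2\mathcal D^\star)}+o_1(1).\tag{11}$$
Since $|B_0|^2\le|B|^2-\sum_{j\ge1}|B_j|^2$, the bounds (5) and (8) give
$$v\le o_1(\mathcal D^\star)+\begin{cases}(1-\ell_0)^2b,&\beta\ne0,\\ \nu_{k-1}\big(\tau-\sum_jt_j+\sum_{j\geq1}(1-\ell_j)^2t_jg_j^2\big),&\beta=0.\end{cases}\tag{12}$$

### B.4 The stochastic term

Put $H(x)=\int K(x',x)^2dx'$. This is a polynomial of degree at most $2k$, with mean $\operatorname{tr}L^2$. By Lemma 4.4,
$$\frac{\sigma^2H(x)}n=\nu_{k-1}\Big(1+\sum_{j\ge1}\ell_j^2g_j^2\Big)+\ell_0^2\nu_k+o_1(\mathcal D^\star).\tag{13}$$
So $\operatorname{tr}L^2=O(n\mathcal D^\star)$. By Lemma 4.1(i), all moments of $H(x)/(n\mathcal D^\star)$ are bounded.

**The variance.** Put $W(x)=\int\omega(x')K(x',x)^2dx'\le\sigma^2H(x)$. By the law of total variance, Hölder's inequality, Lemma 4.1(i) and (6),
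$$0\le n'\operatorname{Var}(\xi(x)\mid x)-W(x)\le C\|\Delta\|_{q_2}^2H(x)=o(1)H(x).$$

The noise may be heteroscedastic, so we must check that $W$ hardly depends on $z$. Let $\mathcal T$ be the self-adjoint integral operator with kernel $K(x',x)^2$. By Lemma 4.1(i), its Hilbert–Schmidt norm is at most $C\|H\|_2\le C\operatorname{tr}L^2$.

The operator $\mathcal T$ commutes with the orthogonal group of $U^\perp$. Restrict it to the orthogonal complement of the invariant functions. Each eigenspace then contains a copy of some $\mathcal Y_l(U^\perp)$ with $l\ge1$, so it has dimension at least $D-r$. The restriction therefore has norm at most $C\operatorname{tr}L^2/\sqrt d$.

Let $\bar W$ be the average of $W=\mathcal T\omega$ over this group. It is $\mathcal G$-measurable. Since $H$ is invariant, we conclude that
$$\operatorname{Var}(\xi(x)\mid x)=\bar W/n+o_1(\mathcal D^\star),\qquad 0\le\bar W\le\sigma^2H.\tag{14}$$

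**Normal approximation.** Write $\bar y-\hat f_0=(\bar y-\bar f)+\Delta$. The first part has conditional $q_1$-th absolute moment at most $\sigma^2(2T)^{q_1-2}$. For the second, use Hölder's inequality and (6). With Lemma 4.1(i), the $q_1$-th absolute moments of the terms of $\xi(x)/\sqrt{\mathcal D^\star}$, given $x$, sum to at most
$$C\Big(\frac{T^2}n\Big)^{q_1/2-1}\Big(\frac{H(x)}{n\mathcal D^\star}\Big)^{q_1/2}.$$
This is $o_1(1)$ by (4). Rosenthal's inequality gives $\mathbb E|\xi(x)|^{q_1}=O((\mathcal D^\star)^{q_1/2})$. Lyapunov's theorem and (14) give
$$\mathbb E\big[e^{\mathrm i\theta\xi(x)/\sqrt{\mathcal D^\star}}\mid x\big]=e^{-\theta^2\bar W/(2n\mathcal D^\star)}+o_1(1).\tag{15}$$

### B.5 Final result

The moment bounds on the three terms of (9) prove (a).

For (b), integrate first over the main sample using (15), and then over $z$ using (11). This gives
$$\mathbb Ee^{\mathrm i\theta\mathcal E}=\mathbb Ee^{-\theta^2V'/2}+o(1),\qquad V'=(v+\bar W/n)/\mathcal D^\star .$$
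If $\beta\ne0$, then $(1-\ell_0)^2b+\ell_0^2\nu_k+\nu_{k-1}=\mathcal D^\star$. So (12)–(14) give $V'\le1+o_1(1)$.

If $\beta=0$, then $\ell_0^2\nu_k=o(\mathcal D^\star)$ and $(1-\ell_j)^2t_j+\ell_j^2=t_j/(1+t_j)$. So $V'\le V_t+o_1(1)$. Multiplying $t$ by a factor $1-o(1)$ puts it in $\mathcal S_\tau$ and changes $V_t$ by $o_1(1)$.

In both cases $V=\min\{V',V_t\}$ satisfies (b). ∎

## Appendix C. Proof of the lower bound in Theorem 3.1

This argument covers every $\gamma>s$. Take $\mathcal N(0,\sigma^2)$ noise and fix $\varepsilon\in(0,1/2)$. If $\beta=0$, fix $t\in\mathcal S_\tau$ of length $r$, choose any orthonormal $u_1,\dots,u_r$, and put $t_0=\tau-\sum_{j\ge1}t_j$. Otherwise take $r=0$ and $V_t=1$.

**The prior.** Let $f_\star$ be a sum of independent centred isotropic Gaussian vectors in the following blocks $\mathcal B$, with expected squared norms $E_{\mathcal B}$.

- On $\mathcal Y_{k-1}$, take $E_{\mathcal B}=\varepsilon R\mu_{k-1}^s$. Omit this block if $k=1$, in which case $\nu_0=o(\mathcal D^\star)$.
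- If $\beta\ne0$, on $\mathcal Y_k$ take $E_{\mathcal B}=(1-2\varepsilon)b$.
- If $\beta=0$, on $\mathcal W_j$ take $E_{\mathcal B}=(1-2\varepsilon)bt_j/\tau$ for $0\le j\le r$. Omit the blocks with $t_j=0$.

Every block has dimension tending to infinity. So $\sum_j\mu_j^{-s}\|\mathrm P_jf_\star\|_2^2\le(1-\varepsilon)R+o_{\mathbb P}(1)$, and $\mathbb P(f_\star\in\mathcal F)\to1$.

**The posterior variance.** Let $\phi(x)$ list orthonormal bases of the blocks, and let $\Sigma$ be the diagonal prior covariance. Given the data, $f_\star(x)$ is normal with variance $\phi(x)^\top J^{-1}\phi(x)$, where
$$J=\Sigma^{-1}+\sigma^{-2}\sum_i\phi(x_i)\phi(x_i)^\top .$$
Put $\bar J=\mathbb EJ=\Sigma^{-1}+n\sigma^{-2}I$, $a=\bar J^{-1}\phi(x)$ and $\bar v(x)=\phi(x)^\top a=a^\top\bar Ja$. The Cauchy–Schwarz inequality gives
$$\phi(x)^\top J^{-1}\phi(x)\ge\frac{\bar v(x)^2}{a^\top Ja}.$$
For fixed $x$, the function $a^\top\phi$ is a polynomial of degree at most $k$. Chebyshev's inequality and Lemma 4.1(i) give $a^\top Ja=\bar v(x)(1+O_{\mathbb P}(n^{-1/2}))$. So the posterior variance is at least $(1-o_{\mathbb P}(1))\bar v(x)$.

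Put $\nu_{\mathcal B}=\sigma^2\dim\mathcal B/n$. Let $\psi_{\mathcal B}=\psi_j$ for $\mathcal B=\mathcal W_j$, and $\psi_{\mathcal B}=1$ for $\mathcal B=\mathcal Y_j$. Then
$$\bar v(x)=\sum_{\mathcal B}\psi_{\mathcal B}(x)^2\,\frac{E_{\mathcal B}\,\nu_{\mathcal B}}{E_{\mathcal B}+\nu_{\mathcal B}} .$$
By (1), the block $\mathcal Y_{k-1}$ contributes $(1-o(1))\nu_{k-1}$. If $\beta\ne0$, the block $\mathcal Y_k$ contributes at least $(1-2\varepsilon)b\nu_k/(b+\nu_k)$. If $\beta=0$, Lemma 4.4 shows that the blocks $\mathcal W_j$ together contribute at least
$$(1-2\varepsilon)\,\nu_{k-1}\Big(t_0+\sum_{j\ge1}\frac{t_j}{1+t_j}g_j^2-o_{\mathbb P}(1)\Big).$$
In all cases, $\bar v(x)/\mathcal D^\star\ge(1-2\varepsilon)V_t-o_{\mathbb P}(1)$.

**The Bayes risk.** Let $w_M=\min\{w,M\}$. The minimax risk is at least the Bayes risk for $w_M$ minus $M\,\mathbb P(f_\star\notin\mathcal F)$.

For a normal posterior and a loss that is nondecreasing in the absolute error, the posterior mean is optimal. The function $v\mapsto\mathbb E\,w_M(\sqrt v|Z|)$ is bounded, nondecreasing and continuous on $(0,\infty)$. Therefore
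$$\liminf\mathcal R_d(w)\ge\mathbb E\,w_M\big(\sqrt{(1-2\varepsilon)V_t}\,|Z|\big).$$
Let $\varepsilon\to0$, then $M\to\infty$, and take the supremum over $t$. ∎

## Appendix D. Proof of results in Section 6

### D.1 Proof of Theorem 6.1

We use three elementary facts.

1. The loss $w$ grows at least linearly, and $|w(u)-w(u')|\le C(1+u+u')^{q-1}|u-u'|$.
2. In a sum of independent symmetric variables, reducing the absolute value of a coefficient does not increase $\mathbb E\,w(|\cdot|)$. The variable $F$ in the theorem may be given a random sign without changing the formula.
3. The supremum over $F\in\mathcal C_k$ may be replaced, up to $o(1)$, by the supremum over $h(x)$ with $h\in\mathcal Y_k$ and $\|h\|_2=1$. This is uniform over bounded normalized coefficients.

To see the third fact, note that by (2), $h_A(x)$ is within $o(1)$ of $F_A$ in $L^q$, uniformly over unit $A\in\mathbb T_k$. Conversely, a fixed symmetric $A$ has $|A-\Pi A|\to0$ by the trace estimate in A.3. So every fixed $F\in\mathcal C_k$ is an $L^q$ limit of unit harmonics. Fact 1 gives the uniformity.

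Fact 1 and a comparison with $\ell=0$ also show that a minimizing $\ell$ has $\ell^2\nu_k=O(\mathcal D^\star)$.

**Upper bound.** Use Step 3 without clipping. Take $L=\mathrm P_{<k}+\ell\,\mathrm P_k$ for a minimizing $\ell$, and let $\hat f_0$ be the mean response in batch 1. This estimator is linear. With $\Delta=f_\star-\hat f_0$, its error is
$$-(1-\ell)\mathrm P_kf_\star(x)-\mathrm P_{>k}f_\star(x)+\frac1{n'}\sum_i\epsilon_iK(x_i,x)+\frac1{n'}\sum_i\big[\Delta(x_i)K(x_i,x)-L\Delta(x)\big].$$
We have $\mathbb E\|\Delta\|_{q_2}^q\to0$. By Lemma 4.1 and the Marcinkiewicz–Zygmund inequality, the second and fourth terms are $o(\sqrt{\mathcal D^\star})$ in $L^q$.

Given the design and $x$, the third term is normal. By the same two tools, the ratio of its variance to $\nu_{k-1}+\ell^2\nu_k$ tends to $1$ in every $L^{q'}$. Since $\|\mathrm P_kf_\star\|_2^2\le b$, Facts 1–3 give the upper bound.

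**Lower bound.** We may assume that the linear estimator has bounded risk. Let $j$ range over $\{k-1,k\}$, let $K_j$ be the kernel of $\mathrm P_j$, and put
$$\eta_j=N_j^{-1}\sum_i\varphi_i(x)K_j(x_i,x).$$
By Chebyshev's inequality and Lemma 4.1(i), the Gram matrix of the two vectors $(K_j(x_i,x)/\sqrt{nN_j})_{i\le n}$ tends to the identity in probability. Fix $\varepsilon\in(0,1)$. On an event $\Omega'$ of probability $1-o(1)$, determined by the design and $x$, we therefore have
$$\sigma^2\sum_i\varphi_i(x)^2\ge(1-\varepsilon)\sum_j\eta_j^2\nu_j .$$

Take unit harmonics $h_j\in\mathcal Y_j$. Form $f_{k-1}$ and $f_k$ from $\sqrt{\varepsilon R\mu_{k-1}^s}\,h_{k-1}$ and $\sqrt{(1-\varepsilon)b}\,h_k$ by applying independent random signs and Haar rotations. Then $f_\star=f_{k-1}+f_k\in\mathcal F$. For a fixed design and fixed $x$, averaging over the rotations that fix $x$ gives
$$\mathbb E[f_j(x_i)\mid f_j(x)]=f_j(x)K_j(x_i,x)/N_j .$$

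Apply Jensen's inequality twice: first conditionally on the values $f_j(x)$, and then over the design and $x$ on $\Omega'$. The law of $f_j(x)$ does not depend on $x$. Hence the maximal risk is at least
$$\mathbb P(\Omega')\ \mathbb E\,w\Big((\mathcal D^\star)^{-1/2}\Big|\sum_j\big[(1-\bar\eta_j)f_j(x)+\bar\eta_j\sqrt{(1-\varepsilon)\nu_j}\,Z_j\big]\Big|\Big).$$
Here the $Z_j$ are independent standard normals and $\bar\eta_j=\mathbb E[\eta_j\mid\Omega']$. These means exist by Fact 1 and do not depend on $h_k$.

Bounded risk, Facts 1–2 and Lemma 4.1(i) force $(1-\bar\eta_{k-1})^2\mu_{k-1}^s=O(\mathcal D^\star)$ and $\bar\eta_k^2\nu_k=O(\mathcal D^\star)$. So $\bar\eta_{k-1}\to1$ by (1).

By Fact 2, we may delete the term $f_{k-1}(x)$ and replace $\bar\eta_k$ by the nearest point $\ell\in[0,1]$. Take the supremum over $h_k$, apply Fact 3, and let $\varepsilon\to0$. ∎

### D.2 Proof of Corollary 6.2

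If $k=1$, that is, $\gamma\le s+1$, then every $F$ is normal and $\ell=\ell_0$ gives $\mathbb E|Z|^q$. If $\beta<0$, then $\ell=0$ gives the same limit. In both cases linear estimators are asymptotically minimax.

Now let $k\ge2$ and $\beta\ge0$. A minimizing $\ell$ tends to $0$ unless $\beta=1$. Take $F=g_1\cdots g_k$ and put $Y=g_2^2\cdots g_k^2$. Conditioning on $Y$ gives
$$\mathcal R_d^{\rm lin}(w)\ge\mathbb E|Z|^q\cdot\mathbb E\Big[\frac{(1-\ell)^2bY+\nu_{k-1}+\ell^2\nu_k}{\mathcal D^\star}\Big]^{q/2}-o(1).$$

Suppose $\beta>0$. The bracket has mean at least $1$. Each of its subsequential limits is either nonconstant or, when $\ell\to1$, equal to $\lim\nu_k/\mathcal D^\star>1$. By strict convexity, $\liminf\mathcal R_d^{\rm lin}(w)>\mathbb E|Z|^q$.

Suppose $\beta=0$, so that $k\ge3$. The variable $(1+\tau)V_t$ is bounded by a convex combination of $1+\tau$ and the variables $1+\tau g_j^2$. Minkowski's inequality and the strict conditional Jensen inequality give
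$$\sup_t\,(1+\tau)\|V_t\|_{q/2}\le\|1+\tau g_2^2\|_{q/2}<\|1+\tau Y\|_{q/2}.$$
So the linear risk again exceeds the limit in Theorem 3.1.

On a plateau, $\mathcal D^\star\sim b$ and $\ell\to0$. Theorem 6.1 and Fact 2 then give the limit $\sup_F\mathbb E|F|^q$. The choice $F=g_1\cdots g_k$ bounds it below by $(\mathbb E|Z|^q)^k$.

For even $q$, the diagram formula expresses $(k!)^{q/2}\,\mathbb EF_A^q$ as a sum of complete contractions of $q$ copies of $A$, with no copy contracted with itself. By the Cauchy–Schwarz inequality each is at most $|A|^q$. Equality holds for $A=u^{\otimes k}$, which gives the Hermite polynomial. ∎
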